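# A Direct Proof of the Order Barrier for Symplectic Mono-Implicit Runge–Kutta Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Noren, Eidnes and Celledoni showed that a symplectic mono-implicit Runge–Kutta (MIRK) method has order at most two. Their proof is a case analysis of the coefficient criterion for symplecticity, whose necessity is a separate theorem, usually proved with B-series. We give a one-page proof that starts from the definition of a symplectic map. A single test Hamiltonian forces a quadratic polynomial to vanish, and the coefficients of this polynomial show that the method is the implicit midpoint rule. No trees, order conditions or earlier theorems on Runge–Kutta methods are needed. The proof also covers tableaux with repeated stages, for which the criterion can fail.

## 1 Introduction

Learning a differential equation $\dot y=f(y)$ from observations requires a numerical integrator that links consecutive data points. Since both ends of each step are observed, some implicit integrators can be evaluated without solving any equations. Noren, Eidnes and Celledoni [1] exploit this property of MIRK methods to learn Hamiltonian systems

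$$
\dot y=J\nabla H(y),\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}. \tag{1}
$$

For such systems one would like an integrator that is both symplectic and of high order. Theorem 4.4 of [1], which we take as its main theorem, shows that no MIRK method is both: the maximal order is two. The contributions of this note are the following:

- We give a **direct proof of the order barrier** from the definition of symplecticity (Theorem 4.1).
- We allow **arbitrary tableaux**, including symplectic ones that violate the criterion from which [1] starts.
- For completeness, we derive the other theorem of [1], on **sensitivity to noise**, from one covariance formula and supply error terms (Theorem 5.1). This part is independent of the rest.

## 2 Related work

MIRK methods go back to Cash [2]. The order barrier was announced in [3] and is proved in [1, Appendix F]. We know of no other proof. That argument starts from the criterion

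$$
b_ia_{ij}+b_ja_{ji}-b_ib_j=0,\qquad i,j=1,\dots,s, \tag{2}
$$

of Lasagni, Sanz-Serna and Suris; see [4, Ch. VI.4]. It sorts the stages by whether their weight vanishes, treats four cases, assembles a block tableau, reduces it, and checks the order conditions.

What this argument needs is the *necessity* of (2), which is the harder direction. The textbook proof [4, Ch. VI.7] combines the characterization of symplectic B-series [5] with a rank theorem for the elementary weights of an irreducible method. Irreducibility cannot be dropped, as an example in Section 4 shows.

Our tools come instead from nonlinear stability theory. The multivariate stability function $R$ below is that of Burrage and Butcher [6]. Merging equivalent stages, and prescribing a vector field at the remaining stage points, are devices from the study of B-stability [7], [8, Ch. IV.12]. In one variable the relation $R(z)R(-z)=1$ is classical; see [9]. Writing (2) in terms of $a_{ij}-b_j/2$ is also standard [10]. The final relations $b_i(v_i-\frac12)=0$ and $b_id_{ij}=0$ are those found in [1]. What we add is the short route from the definition to these relations.

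McLachlan [11] obtains symplectic "monoimplicit" methods of every order. His class is larger, since it allows an arbitrary rank-one matrix in place of the matrix $vb^T$ below.

## 3 Background on numerical integration

**Runge–Kutta methods:** Coefficients $A\in\mathbb R^{s\times s}$ and $b\in\mathbb R^s$ define stage points $Y_i$ and a step $y_0\mapsto y_1$ by

$$
Y_i=y_0+h\sum_j a_{ij}f(Y_j),\qquad y_1=y_0+h\sum_i b_if(Y_i). \tag{3}
$$

For small $h$, the implicit function theorem gives a unique solution with all $Y_i$ near $y_0$, and we always mean this solution. If $f$ is polynomial, the solution is analytic in $(h,y_0)$. The order is the largest $p$ such that $y_1-y(h)=\mathcal O(h^{p+1})$ for all smooth problems.

**Mono-implicit methods:** The method is a MIRK method if $A=D+vb^T$, with $v\in\mathbb R^s$ and $D$ strictly lower triangular. The stage points then satisfy

$$
Y_i=(1-v_i)y_0+v_iy_1+h\sum_{j<i}d_{ij}f(Y_j). \tag{4}
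$$

**Symplectic methods:** The method is symplectic if $\Upsilon=\partial y_1/\partial y_0$ satisfies $\Upsilon^TJ\Upsilon=J$ for every system (1), every $y_0$ and all sufficiently small $h>0$. The bound on $h$ may depend on $H$ and $y_0$. We will use this hypothesis only for polynomial $H$.

## 4 The order barrier for symplectic MIRK methods

The idea is to attach to a given system one degree of freedom that is stretched in one direction and contracted in the other, at a rate that we choose separately at each stage. A symplectic method must preserve area in this plane.

**Theorem 4.1** ([1, Theorem 4.4]). *A symplectic MIRK method has order at most two, and order two is attained.*

*Proof.* **Step 1: Separate the stages.** Suppose that $Y_i\equiv Y_j$ for some $i<j$ and all polynomial $f$. Replace $f(Y_j)$ by $f(Y_i)$ in (4) and in the formula for $y_1$, and delete stage $j$. Since $i<j$, the result is again a MIRK method, and it takes the same step for every polynomial $f$.

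Repeating this, we may assume that each pair of stage points differs, as functions of $h$, on some polynomial initial value problem. Run these problems side by side as one system $\dot x=g(x)$, $x(0)=x_0$. (If $s=1$, any system will do.) Its stage points $X_1(h),\dots,X_s(h)$ are distinct analytic functions on an open interval $\mathcal I\ni0$. Hence they take distinct values at some $h_0>0$ in $\mathcal I$.

**Step 2: Apply the method to a test Hamiltonian.** Given a small $z\in\mathbb R^s$, choose a polynomial $\phi$ with $h_0\phi(X_i(h_0))=z_i$ for all $i$, and put $\zeta_i(h)=h\phi(X_i(h))$. With positions $(x,u)$ and momenta $(\xi,w)$, where $u$ and $w$ are scalars, let

$$
H=\xi^Tg(x)+\phi(x)\,uw .
$$

Hamilton's equations are

$$
\dot x=g(x),\qquad \dot u=\phi(x)u,\qquad \dot\xi=-g'(x)^T\xi-uw\nabla\phi(x),\qquad \dot w=-\phi(x)w .
$$

Starting from $(x_0,u_0,0,0)$, the stage points are $(X_i,U_i,0,0)$ with $U_i=u_0+\sum_ja_{ij}\zeta_jU_j$. Thus $u_1=R(\zeta)u_0$, where $R$ is the rational function

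$$
R(z)=1+b^TZ(I-AZ)^{-1}\mathbf 1=1+\sum_ib_iz_i+\sum_{i,j}b_ia_{ij}z_iz_j+\mathcal O(|z|^3),
$$

with $Z=\operatorname{diag}(z)$ and $\mathbf 1=(1,\dots,1)^T$. In the same way, starting from $(x_0,0,0,w_0)$ gives $w_1=R(-\zeta)w_0$.

At $(x_0,0,0,0)$ the Jacobian therefore multiplies the coordinate vectors $e_u$ and $e_w$ by $R(\zeta)$ and $R(-\zeta)$. Since $e_u^TJe_w=1$, symplecticity gives $R(\zeta)R(-\zeta)=1$ for small $h>0$. With denominators cleared, this is an identity between analytic functions on $\mathcal I$, so it also holds at $h_0$, where $\zeta=z$. Hence $R(z)R(-z)=1$ for all small $z$, and the terms of degree two give

$$
\sum_{i,j}b_i\big(a_{ij}-\tfrac12b_j\big)z_iz_j\equiv0. \tag{5}
$$

**Step 3: Read off the coefficients.** With $a_{ij}=d_{ij}+v_ib_j$, identity (5) becomes

$$
\Big(\sum_ib_i\big(v_i-\tfrac12\big)z_i\Big)\Big(\sum_jb_jz_j\Big)+\sum_{j<i}b_id_{ij}z_iz_j\equiv0 .
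$$

The coefficient of $z_i^2$ is $b_i^2(v_i-\frac12)$, so $b_i(v_i-\frac12)=0$ for all $i$. The product then vanishes, which leaves $b_id_{ij}=0$. By (4), every stage with $b_i\ne0$ has $Y_i=\frac12(y_0+y_1)$, and so

$$
y_1=y_0+\beta hf\Big(\frac{y_0+y_1}2\Big),\qquad \beta=\sum_ib_i. \tag{6}
$$

For $H=uw$, this step multiplies $u$ by $1+\beta h+\frac12\beta^2h^2+\frac14\beta^3h^3+\cdots$, while the exact flow multiplies it by $e^h$. Agreement in the term $h$ forces $\beta=1$, and then the terms in $h^3$ differ. The order is thus at most two.

**Sharpness.** The midpoint rule ($s=1$, $b_1=1$, $v_1=\frac12$) has order two, by Taylor expansion about $h/2$. Its Jacobian satisfies $\Upsilon-I=\frac h2JS(\Upsilon+I)$, where $S$ is the Hessian of $H$ at the midpoint. Since $J^2=-I$ and $J^TJ=I$,

$$
2(\Upsilon^TJ\Upsilon-J)=(\Upsilon+I)^TJ(\Upsilon-I)+(\Upsilon-I)^TJ(\Upsilon+I)=\tfrac h2(\Upsilon+I)^T(S^T-S)(\Upsilon+I)=0 .
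$$

So the midpoint rule is symplectic. ∎

**Comparison with the earlier proof:** Identity (5) is equivalent to (2). A reader who takes (2) as given, as [1] does, therefore needs only Step 3. That step replaces the sorting of stages, the four cases, the block tableau, its reduction and the order conditions. Steps 1 and 2 replace the cited necessity theorem. They use only the implicit function theorem, the identity theorem for analytic functions and polynomial interpolation.

**Repeated stages:** Some form of Step 1 is needed. Take

$$
D=0,\qquad v=(0,0,\tfrac12)^T,\qquad b=(1,-1,1)^T .
$$

The first two stages cancel, so this MIRK method is the midpoint rule and is symplectic. Yet the left-hand side of (2) equals $-1$ for $i=j=1$. The proof above covers such tableaux.

**Uniqueness of the midpoint rule:** The proof gives (6) for polynomial $f$, which is all that the barrier requires. The formula extends to every $f\in C^1$. Indeed, approximate $f$ by polynomials in the $C^1$ norm on a ball about $y_0$. On an interval of step sizes common to all the approximations, the stage equations of both methods are contractions. There the two steps are analytic in $h$ and agree near $0$, so they agree throughout, and we can pass to the limit. Hence the midpoint rule is the only consistent symplectic MIRK method.

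## 5 Sensitivity to noise

**Optimization targets:** Let $y$ solve $\dot y=f(y)$ on $[0,T]$, and let $Nh\le T$. The data are $\tilde y_j=y(jh)+\delta_j$ for $0\le j\le N$, with independent $\delta_j\sim\mathcal N(0,\sigma^2I)$. For a MIRK method, (4) defines $\Psi(y_0,y_1)=\sum_ib_if(Y_i)$ explicitly. Write $\Psi_j=\Psi(\tilde y_j,\tilde y_{j+1})$. The targets of the one-step method (OS) and of the mean inverse integrator (MII) of [1] are

$$
\mathcal T_n^{\rm OS}=\tilde y_n-\tilde y_{n-1}-h\Psi_{n-1},\qquad
\mathcal T_n^{\rm MII}=\tilde y_n-\frac1N\sum_{j\ne n}\tilde y_j-\frac hN\sum_{j=0}^{N-1}W_{nj}\Psi_j .
$$

Here $W_{nj}=j+1$ for $0\le j<n$, $W_{nj}=j-N$ for $n\le j<N$, and $W_{n,-1}=W_{nN}=0$. Put $\theta_0=b^T(\mathbf 1-v)$, $\theta_1=b^Tv$, $F_j=f'(y(jh))$ and

$$
\overline P_{nj}=(\theta_0W_{nj}+\theta_1W_{n,j-1})F_j,\qquad P_{nj}=\overline P_{nj}+\overline P_{nj}^T .
$$

Theorem 5.2 of [1] approximates the spectral radii $\rho_n^{\rm OS}$ and $\rho_n^{\rm MII}$ of the covariance matrices of the two targets, without specifying the error. The following is a precise version.

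**Theorem 5.1.** *Let $f\in C^2$ have second derivatives of polynomial growth, and let $0<h,\sigma\le1$. Then*

$$
\rho_n^{\rm OS}=\sigma^2\Big\|2I+h(\theta_0-\theta_1)(F_n+F_n^T)+h^2(\theta_0^2+\theta_1^2)F_nF_n^T\Big\|_2+\mathcal O\big(\sigma^2h(h+\sigma)\big),
$$

$$
\rho_n^{\rm MII}=\frac{\sigma^2}N\Big\|(N+1)I-hP_{nn}+\frac hN\sum_{j\ne n}P_{nj}+\frac{h^2}N\sum_{j}\overline P_{nj}\overline P_{nj}^T\Big\|_2+\mathcal O\big(\sigma^2Nh(h+\sigma)\big).
$$

*The sums run over $0\le j\le N$, and the implied constants do not depend on $h,\sigma,n$ or $N$.*

The proof is in Appendix A. It uses the same linearization as [1], carried out once for both targets. The statement in [1] has $+hP_{nn}$ and sums that end at $s$. These appear to be misprints: for $N=n=1$ the two targets coincide, and the two formulas then agree to first order with the minus sign.

## 6 Conclusion

The order barrier follows from area preservation in one plane of one test system. Area preservation makes the polynomial (5) vanish. For a MIRK method, its square terms give $v_i=\frac12$ at each stage with nonzero weight, and its mixed terms show that no such stage uses an earlier one. Only the midpoint rule remains.

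**Limitations:** The dimension of the test system depends on the tableau. The proof therefore uses the usual meaning of a symplectic method, in which all dimensions are allowed. In Theorem 5.1, the $h^2$ terms are kept to match [1], but they are no larger than the stated error.

## A Proof of Theorem 5.1

*Proof.* For exact data, the stage points of step $j$ lie within $\mathcal O(h)$ of both endpoints. Differentiating (4) shows that the two partial derivatives of $\Psi$ there are $\theta_0F_j+\mathcal O(h)$ and $\theta_1F_{j+1}+\mathcal O(h)$. By induction over the stages, the second derivatives of $\Psi$ have polynomial growth, uniformly for $h\le1$. Gaussian variables have moments of all orders, so Taylor's formula gives

$$
\Psi_j=\text{const}+\theta_0F_j\delta_j+\theta_1F_{j+1}\delta_{j+1}+E_j,\qquad \|E_j\|_{L^2}=\mathcal O\big(\sigma(h+\sigma)\big).
$$

Both targets have the form $\mathcal T=\sum_j\alpha_j\tilde y_j-h\sum_j\omega_j\Psi_j$, with $\sum_j|\alpha_j|=2$ and $\omega_{-1}=\omega_N=0$. Put $\kappa=h\sum_j|\omega_j|$, so that $\kappa=h$ for OS and $\kappa\le Nh\le T$ for MII. Then $\mathcal T=\text{const}+L+E$, where

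$$
L=\sum_jG_j\delta_j,\qquad G_j=\alpha_jI-h(\theta_0\omega_j+\theta_1\omega_{j-1})F_j,
$$

with $\|L\|_{L^2}=\mathcal O(\sigma)$ and $\|E\|_{L^2}=\mathcal O(\kappa\sigma(h+\sigma))$. Independence and the Cauchy–Schwarz inequality give

$$
\operatorname{Var}[\mathcal T]=\sigma^2\sum_jG_jG_j^T+\mathcal O\big(\sigma^2\kappa(h+\sigma)\big). \tag{7}
$$

For OS, only $G_n=I-h\theta_1F_n$ and $G_{n-1}=-(I+h\theta_0F_n)+\mathcal O(h^2)$ occur. For MII, $G_n=I-\frac hN\overline P_{nn}$ and $G_j=-\frac1N(I+h\overline P_{nj})$ for $j\ne n$. Insert these in (7) and take spectral norms. The theorem follows, since the spectral norm of a covariance matrix equals its spectral radius. ∎
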